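# How Few Bits Can Store a Fine-Tuned Model? Near-Tight Worst-Case Bounds from the Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order optimizer MeZO stores a fine-tuned model as one seed and one scalar per step. Its dimension-free convergence rate suggests that a decaying Hessian spectrum allows checkpoints whose size barely depends on the number of parameters $d$. We determine how far this holds in the worst case. We consider smooth $\mu$-PL losses with a condition number bound of at least 250, and count the bits needed to specify weights that halve the initial excess loss. The encoder is unrestricted, but the decoder cannot see the loss. Up to logarithmic factors, we show that (1) if the $j$-th largest Hessian eigenvalue is at most $\mu\lambda_j$ at every point, the optimal size is **the largest $m$ with $\lambda_m\ge m/d$**, which is $d^{1/(1+\beta)}$ for $\lambda_j\asymp j^{-\beta}$; (2) for convex losses, the size is unchanged for $\beta\le1$, is $d^{1-\beta/2}$ for $1\le\beta\le2$, and is dimension-free for $\beta\ge2$; (3) if a matrix of trace $\mu\tau\le\mu d$ dominates the Hessian on each ball of normalized radius $R$, the size is $\tau+\min\{\sqrt{\tau d},\sqrt d/R\}$.

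## 1 Introduction

A fine-tuned model has to be stored as well as found. Malladi et al. [1] address both problems with MeZO, which trains by moving along random directions that it regenerates from a seed. The seed and the projected gradients determine the final weights, and decoding them requires no data. Their checkpoint for a 66B-parameter model takes less than 0.1MB.

Their theory appears to explain this size, since it bounds the number of steps through an effective rank in place of $d$. However, the assumption is stronger than the spectral evidence offered for it. Measurements describe the Hessian at individual points, while the assumption asks one matrix to dominate the Hessian on a ball whose radius grows with $d$.

For the number of forward passes, this gap has been closed: a pointwise trace bound suffices when the directions are truly random [2, 3]. Truly random directions, however, have no short description. These results therefore leave open how small a checkpoint can be.

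In this work, we answer this question up to logarithmic factors. Throughout, losses are smooth and satisfy the Polyak–Łojasiewicz (PL) inequality, the condition number bound is at least 250, and the goal is to halve the excess loss. Our lower bounds cover every training method and every format that is decoded without access to the loss. Our contributions are:

1. For every pointwise upper bound $\lambda$ on the spectrum, we show that the optimal size is the index at which $\lambda_m$ crosses the line $m/d$ (Theorem 1). A sparse weight update attains it. No polynomial decay gives dimension-free checkpoints.
2. For convex losses with power-law spectra, we find a different law, with transitions at decay exponents 1 and 2 (Theorem 2). Beyond exponent 1, a list of seeds and scalars attains it.
3. Under an effective rank bound on balls, we determine the optimal size at every radius (Theorem 3).

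| Spectrum $\lambda_j=\ell j^{-\beta}$ | $0<\beta\le1$ | $1\le\beta\le2$ | $\beta\ge2$ |
|---|---|---|---|
| Forward passes, upper bound [3] | $d^{1-\beta}$ | $1$ | $1$ |
| Optimal bits, PL losses | $d^{1/(1+\beta)}$ | $d^{1/(1+\beta)}$ | $d^{1/(1+\beta)}$ |
| Optimal bits, convex PL losses | $d^{1/(1+\beta)}$ | $d^{1-\beta/2}$ | $1$ |

*Table 1: Worst-case costs of halving the loss for fixed $\ell\ge250$ and $\beta$, up to powers of $\log d$. The last two rows are proved here.*

## 2 Checkpoints and curvature

We assume $d\ge3$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $c,C>0$ are absolute constants that may change between occurrences.

We place the pre-trained weights at the origin. For a $\mu$-PL loss with initial excess at most $\Delta$, we measure values in units of $\Delta$ and distances in units of $\sqrt{\Delta/\mu}$. Curvature is then measured in units of $\mu$.

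**Definition 1 (Normalized Loss).** Fix $\ell\ge250$. A normalized loss is a function $\mathcal L:\mathbb R^d\to\mathbb R$ with $\ell$-Lipschitz gradient such that $\min\mathcal L=0$, $\mathcal L(0)\le1$, and $\frac12|\nabla\mathcal L|^2\ge\mathcal L$ everywhere.

**Definition 2 (Checkpoint Size).** A $B$-bit format is a map $\mathrm{Dec}:\{0,1\}^B\to\mathbb R^d$. For a class $\mathcal F$ of normalized losses, $B(\mathcal F)$ is the least $B$ for which some format satisfies
$$\min_{w}\mathcal L(\mathrm{Dec}(w))\le\tfrac12\qquad\text{for every }\mathcal L\in\mathcal F.$$

The seed counts toward the size. For example, MeZO with a fixed learning rate schedule, an $s$-bit seed, and $T$ scalars of $p$ bits is an $(s+pT)$-bit format.

We write $\nabla^2\mathcal L(\theta)\preceq H$ to mean
$$\mathcal L(\theta+u)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),u\rangle+\tfrac12u^\top Hu+o(|u|^2).$$
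This has the usual meaning wherever the Hessian exists, and it also covers losses such as the squared hinge.

**Assumption 1 (Pointwise Spectrum).** Let $\ell=\lambda_1\ge\dots\ge\lambda_d\ge0$. For every $\theta$, some symmetric $H(\theta)$ with eigenvalues $\lambda_1,\dots,\lambda_d$ satisfies $\nabla^2\mathcal L(\theta)\preceq H(\theta)$.

**Assumption 2 (Effective Rank at Radius $R$).** For every closed ball of radius $R\ge0$, some $H$ with $0\preceq H\preceq\ell I$ and $\operatorname{tr}H\le\tau$ satisfies $\nabla^2\mathcal L\preceq H$ on that ball.

We denote the corresponding classes of normalized losses by $\mathcal S(\lambda)$ and $\mathcal T(\tau,R)$. The convex members of $\mathcal S(\lambda)$ form $\mathcal S_{\rm cvx}(\lambda)$.

As in [1], both assumptions bound curvature only from above. Assumption 2 is the local effective rank condition of [1] with $r=\tau/\ell$, imposed everywhere at a common radius.

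## 3 Theory

We state the results and their main ideas here. Complete proofs are in Appendix A.

### 3.1 Pointwise analysis

**Theorem 1 (Spectral Law).** Let $m_*=\max\{m\le d:\lambda_m\ge m/d\}$. Then
$$c\,m_*\le B(\mathcal S(\lambda))\le C\,m_*\log(\ell d).$$

Eigenvalues far below the PL constant can therefore determine the size. For $\lambda_j=\ell j^{-2}$ with fixed $\ell$, the effective rank is below 2, and $O(1)$ forward passes halve the loss with constant probability [3]. Yet a format that serves the whole class needs $\Omega(d^{1/3})$ bits. In particular, MeZO's format needs $s+pT=\Omega(d^{1/3})$, whichever generator it uses.

The upper bound adds a concave penalty to the loss. At a minimizer, the curvature of the loss must offset the penalty on all the small nonzero coordinates, so there are few of them. The lower bounds rest on the following construction.

**Proposition 1 (Hard Losses).** Take any $N\ge3$ points in $\mathbb R^d$, with $b:=\log N\le d/6400$, and set $\delta^2=1600b/d$. There are a unit vector $v$ and normalized losses $\mathcal L_1,\mathcal L_2$ that equal $1$ at the origin and exceed $0.9$ at all $N$ points, such that:

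1. At every $\theta$, some orthogonal projection $\Pi$ of rank at most $156b$ satisfies
$$\nabla^2\mathcal L_1(\theta)\preceq208\,vv^\top+112\,\delta^2\Pi.$$
2. The loss $\mathcal L_2$ is convex. On every ball of radius $c\sqrt d/(b\sqrt{\log d})$, some $K$ with $0\preceq K\preceq13I$ and $\operatorname{tr}K\le64b$ satisfies
$$\nabla^2\mathcal L_2\preceq116\,vv^\top+8\,\delta^2K.$$

The descent direction $v$ is nearly orthogonal to every checkpoint, so a checkpoint must be long to make progress. A soft maximum over checkpoint directions penalizes this length, at a trace cost logarithmic in $N$. This gives $\mathcal L_2$. Subtracting a Euclidean term then cancels all but $O(\log N)$ positive eigenvalues, which gives $\mathcal L_1$.

### 3.2 Convex analysis

The cancellation uses negative curvature. The next result shows that it cannot be avoided when the spectrum decays quickly.

**Theorem 2 (Convex Losses).** Let $\lambda_j=\ell j^{-\beta}$ with $\beta>0$, and define
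$$\gamma(\beta)=\begin{cases}1/(1+\beta)&\beta\le1,\\ 1-\beta/2&1\le\beta\le2,\\0&\beta\ge2.\end{cases}$$
Then, for a constant $C_{\ell,\beta}$ depending only on $\ell$ and $\beta$,
$$c\,d^{\gamma(\beta)}\le B(\mathcal S_{\rm cvx}(\lambda))\le C_{\ell,\beta}\,d^{\gamma(\beta)}\log^6d.$$

For $\beta\ge1$, the upper bound follows from a result for general spectra.

**Proposition 2 (Seeds and Scalars).** Suppose $\lambda_d>0$. Let $\Lambda_m=(\lambda_1\cdots\lambda_m)^{1/m}$ and $W=\max_m m(\Lambda_m+\sqrt{\Lambda_m})$. Then
$$B(\mathcal S_{\rm cvx}(\lambda))\le CW\log^6(\ell d).$$

The difficulty is that the eigenvectors may rotate, and averaging Hessians destroys their spectral decay. We use determinants instead. They bound the volumes of sets of gradients, and these bounds yield one decomposition of $\mathbb R^d$ adapted to an entire sublevel set.

### 3.3 The role of the radius

**Theorem 3 (Radius–Storage Tradeoff).** Let $\ell\le\tau\le d$ and $R\ge0$, with $1/0=\infty$. Then
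$$c\Big(\tau+\min\Big\{\sqrt{\tau d},\frac{\sqrt d}{R\sqrt{\log d}}\Big\}\Big)\le B(\mathcal T(\tau,R))\le C\Big(\tau+\min\Big\{\sqrt{\tau d},\frac{\sqrt d}{R}\Big\}\Big)\log d.$$
The lower bound holds even for convex losses.

With a learning rate of order $1/\tau$ and $\mathcal L(0)=1$, the radius assumed in [1] is $\Omega(d/\tau)$ at the starting point. At such a radius, no format improves on $\tau$ scalars of logarithmic precision by more than a logarithmic factor. The radius can be lowered to $\sqrt d/\tau$ at essentially no cost. Below that value, storage grows inversely with the radius until it reaches $\sqrt{\tau d}$.

## 4 Related work

**Dimension-free zeroth-order optimization.** Akiyama [2] replaces the dominating matrix of [1] by a pointwise trace-norm bound. Peng et al. [3] show that the stochastic three-point method needs only a pointwise bound on the positive part of the spectrum. With the PL inequality, their stationarity guarantee gives the first row of Table 1. They also prove lower bounds for deterministic methods, including runs whose seed is fixed. This is the closest work to ours. It counts queries, while we count output bits and let the encoder choose the seed after seeing the whole loss.

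Yue et al. [4] obtain an accelerated rate on quadratics governed by $\sum_j\sqrt{\lambda_j}$. Its threshold at $\beta=2$ reappears in Theorem 2 by a different argument.

**Small checkpoints.** Random subspaces [5] and seed-based federated updates [6] also describe weights by seeds and scalars. David et al. [7] develop a rate–distortion view of adapters. Newman's theorem [8] shortens shared randomness by a union bound over inputs. That argument gives no short seed here, because the class of losses is too large.

**Sparse approximation and convex geometry.** Our penalty is Zhang's minimax concave penalty [9] plus an $\ell_1$ term, and the use of second-order conditions to prove sparsity follows Chen et al. [10]. The upper bound in Theorem 3 runs Maurey's empirical method [11] in short steps. Unbiased codes with about $\sqrt d$ nonzero entries appear in QSGD [12]. Proposition 2 adapts Alexandrov's gradient-image argument and the halving argument of Milman and Pisier [13]. The smoothing devices in Lemma 1 are standard.

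## 5 Conclusion

We have determined worst-case checkpoint sizes under three curvature conditions, up to logarithmic factors. Pointwise spectral decay can make a good model cheap to find while leaving it polynomially expensive to store.

Our hard losses depend on the format and contain one term per checkpoint. They show what curvature assumptions can guarantee, and do not predict that a practical generator will fail on a language model.

Two questions remain open. First, repeated halving extends our upper bounds to accuracy $\epsilon$ at a cost of $\lceil\log_2(1/\epsilon)\rceil$ times as many bits, and we do not prove that this factor is necessary. Second, if the absolute eigenvalues of a nonconvex loss decay as $j^{-\beta}$ with $\beta>1$, our results only place the exponent between $\gamma(\beta)$ and $1/(1+\beta)$.

## Appendix A: Proofs

Throughout, $Z$ is a standard Gaussian vector in the space under consideration.

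### A.1 Construction of the hard losses

**Lemma 1 (Soft Maximum).** Let $a_1,\dots,a_N$ be unit vectors, with $N\ge3$ and $b=\log N$. For every $\sigma>0$ there is a $C^\infty$ function $Q$ such that:

1. $Q(x)\ge\langle a_j,x\rangle^2+\sigma^2$ for all $j$ and $x$, and $Q(0)\le11\sigma^2b$.
2. $\sqrt Q$ is convex and $\sqrt2$-Lipschitz.
3. $0\preceq\nabla^2Q\preceq4I$ and $\operatorname{tr}\nabla^2Q\le22b$.
4. $\nabla^2Q(x+u)\preceq e\nabla^2Q(x)+4I/d$ whenever $|u|\le\sigma/(3\sqrt{\log d})$.

*Proof.* Let $p=2b>2$ and $n(x)=(\sum_j|\langle a_j,x\rangle|^p)^{1/p}$. The function $n^2$ is convex and continuously differentiable. Off the proper subspace $\{n=0\}$, differentiating and dropping a negative semidefinite term gives
$$\nabla^2(n^2)\preceq2(p-1)\sum_j\Big(\frac{|\langle a_j,x\rangle|}{n(x)}\Big)^{p-2}a_ja_j^\top.$$
By Hölder's inequality, the trace is at most $2(p-1)N^{2/p}\le11b$. Thus $n^2$ has a Lipschitz gradient, and the heat equation gives
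$$\mathbb E\,n(x+tZ)^2\le n(x)^2+\tfrac{11}2t^2b.$$

Define the scaled Moreau envelope
$$Q_0(x)=2\min_w\{n(w)^2+|x-w|^2\}.$$
It is convex with $4$-Lipschitz gradient, and $\sqrt{Q_0}$ is a seminorm bounded by $\sqrt2|x|$. Since $2\langle a_j,w\rangle^2+2\langle a_j,x-w\rangle^2\ge\langle a_j,x\rangle^2$, we have $Q_0(x)\ge\langle a_j,x\rangle^2$. Shifting the minimizing $w$ by $tZ$ gives
$$\mathbb E\,Q_0(x+tZ)\le Q_0(x)+11t^2b.\tag{1}$$

Set $Q(x)=\mathbb E\,Q_0(x+\sigma Z)$. Part 1 follows from the last two inequalities. Part 2 holds because $\sqrt Q$ is an $L^2$ norm of nonnegative, convex, $\sqrt2$-Lipschitz functions. The function $Q$ inherits convexity, smoothness and (1), and letting $t\to0$ in (1) proves Part 3.

For Part 4, let $u\ne0$, $s=|u|/\sigma$, and $\Gamma=\exp(\langle u,Z\rangle/\sigma-s^2/2)$. A Gaussian change of measure, applied to the almost everywhere defined Hessian of $Q_0$, gives
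$$\nabla^2Q(x+u)=\mathbb E[\Gamma\,\nabla^2Q_0(x+\sigma Z)]\preceq e\nabla^2Q(x)+4\,\mathbb E[\Gamma\mathbf 1_{\Gamma>e}]\,I.$$
The last expectation equals $\Pr[\mathcal N(0,1)>1/s-s/2]$, which is at most $e^{-1/(8s^2)}\le1/d$. ∎

*Proof of Proposition 1.* Write each given point as a nonnegative multiple of a unit vector $a_j$. A uniform unit vector $v$ satisfies $\Pr[|\langle v,a_j\rangle|>t]\le2e^{-dt^2/2}$. By a union bound with $t^2=4b/d$, we can fix $v$ with
$$|\langle v,a_j\rangle|\le\delta/20\qquad\text{for all }j.\tag{2}$$
Note that $\delta\le1/2$. With $Q$ from Lemma 1, define
$$y=1-\langle v,x\rangle,\qquad h=\sqrt{y^2+\delta^2Q(x)},\qquad g=\sqrt{y^2+\delta^2(|x|^2+\sigma^2)},$$
$$\psi_1=5y+2h-g,\qquad\psi_2=5y+h,\qquad\Phi_i=\max\{\psi_i,0\}^2.$$
For $\psi_1$ take $\sigma^2=1/(22b)$, so that $Q(0)\le1/2$. For $\psi_2$ take $\sigma^2=1/(55\delta^2b)$. In both cases $\delta^2Q(0)\le1/5$, so $1\le g(0)\le h(0)\le1.1$ and $s_i:=\psi_i(0)\in[6,6.2]$. The losses are
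$$\mathcal L_i(\theta)=\Phi_i(s_i\theta)/s_i^2.$$
They equal $1$ at the origin. The rescaling preserves rays from the origin, pointwise Hessian bounds, and the PL constant, so we work with $\Phi_i$.

**Values at the given points.** Let $x$ be a multiple of some $a_j$, and let $t=\langle v,x\rangle$. Lemma 1 gives $h\ge g$, and (2) gives $\delta|x|\ge20|t|$. Since $0.95^2+0.3^2\le1$, Cauchy–Schwarz yields
$$\psi_i\ge5y+g\ge5y+0.95y+0.3\cdot20|t|\ge5.95.$$
Hence $\mathcal L_i\ge(5.95/6.2)^2>0.9$ on all these rays.

**The PL inequality.** Let $w=\nabla\sqrt Q$ and $u=x/\sqrt{|x|^2+\sigma^2}$, so that $|w|^2\le2$ and $|u|\le1$. Cauchy–Schwarz gives
$$\nabla h\nabla h^\top\preceq vv^\top+\delta^2ww^\top,\qquad\nabla g\nabla g^\top\preceq vv^\top+\delta^2uu^\top.\tag{3}$$
Thus $|\nabla h|,|\nabla g|\le5/4$, and $\langle\nabla\psi_i,v\rangle\le-1$ everywhere. It follows that $\Phi_i$ attains the value zero and that $\frac12|\nabla\Phi_i|^2=2\Phi_i|\nabla\psi_i|^2\ge\Phi_i$.

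**Curvature of $h$ and $g$.** The function $h$ is convex because $\sqrt Q$ is. Put $M=\nabla^2(h^2/2)=vv^\top+\frac12\delta^2\nabla^2Q$. Since $M=\nabla h\nabla h^\top+h\nabla^2h$,
$$\nabla h\nabla h^\top\preceq M,\qquad0\preceq h\nabla^2h\preceq M.\tag{4}$$
Likewise, $g\nabla^2g=vv^\top+\delta^2I-\nabla g\nabla g^\top$, so (3) gives
$$0\preceq\delta^2(I-uu^\top)\preceq g\nabla^2g\preceq\tfrac54I.\tag{5}$$
Where $\psi_i<0$, the function $\Phi_i$ vanishes locally. Elsewhere $\psi_i^2$ touches it from above. It therefore suffices to bound
$$\nabla^2(\psi_i^2)=2\nabla\psi_i\nabla\psi_i^\top+2\psi_i\nabla^2\psi_i\qquad\text{on }\{\psi_i\ge0\}.$$

**Part 1.** On $\{\psi_1\ge0\}$ we have $g\le7h$ and $\rho:=\psi_1/h\in[0,7]$. By (4) and (5),
$$\psi_1\nabla^2\psi_1\preceq\rho\Big[2vv^\top+\delta^2\big(\nabla^2Q-\tfrac17I\big)+\tfrac17\delta^2uu^\top\Big].$$
Let $\Pi$ project onto the span of $u$, $w$, and the eigenvectors of $\nabla^2Q$ with eigenvalue at least $1/7$. Its rank is at most $2+154b\le156b$, and $\nabla^2Q-\frac17I\preceq4\Pi$. Therefore
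$$\psi_1\nabla^2\psi_1\preceq14vv^\top+29\delta^2\Pi.$$
By (3),
$$\nabla\psi_1\nabla\psi_1^\top\preceq3\big(25vv^\top+4\nabla h\nabla h^\top+\nabla g\nabla g^\top\big)\preceq90vv^\top+27\delta^2\Pi.$$
Adding and doubling gives the claimed bound, which is at most $236I$.

For smoothness we also need a lower bound. We have $Q\le1+4|x|^2$ and $1\le2y^2+2|x|^2$. Hence $h^2\le6g^2$ and $\psi_1\le11g$. By (4) and (5), $\nabla^2(\psi_1^2)\succeq-28I$ on $\{\psi_1\ge0\}$. The gradient of $\Phi_1$ is locally Lipschitz, with derivative of norm at most $236$ almost everywhere, so it is $250$-Lipschitz.

**Part 2.** The function $\psi_2$ is convex, so $\Phi_2$ is convex. Using $\psi_2\le6h$ and (4),
$$\nabla^2\Phi_2\preceq4(25vv^\top+M)+12M=116vv^\top+8\delta^2\nabla^2Q\preceq250I.$$
For a ball centered at $x$, take $K=e\nabla^2Q(x)+4I/d$. Then $K\preceq13I$ and $\operatorname{tr}K\le64b$. By Lemma 1, $K$ dominates $\nabla^2Q$ within distance $\sigma/(3\sqrt{\log d})$ of $x$. After rescaling, this radius is at least $\sigma/(21\sqrt{\log d})=c\sqrt d/(b\sqrt{\log d})$. ∎

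### A.2 Proofs of the lower bounds

Each class contains both losses $\frac12(\theta_1\pm\sqrt2)^2$, and no point halves both. So every valid format has $B\ge1$. List its outputs as $N=\max\{2^B,3\}$ points, allowing repetition. Then $b=\log N\le2B$, and it suffices to bound $b$ from below. In each application of Proposition 1 below, a small enough $c$ ensures $b\le d/6400$.

*Proof of the lower bound in Theorem 1.* Suppose $b\le cm_*$. For small $c$,
$$1+156b\le m_*,\qquad112\delta^2\le m_*/d\le\lambda_{m_*}.$$
The matrix in Part 1 of Proposition 1 then has rank at most $m_*$ and largest eigenvalue at most $\lambda_1$. By Weyl's inequality, its other eigenvalues are at most $\lambda_{m_*}$. Raising its eigenvalues to $\lambda_1,\dots,\lambda_d$ shows that $\mathcal L_1\in\mathcal S(\lambda)$. The format fails on $\mathcal L_1$. ∎

*Proof of the lower bound in Theorem 2.* For $\beta\ge2$, the bound follows from $B\ge1$. Otherwise, suppose $b\le cd^{\gamma(\beta)}$. The matrix in Part 2 has largest eigenvalue at most $142$. For $j\ge2$, its $j$-th eigenvalue is at most
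$$8\delta^2\min\Big\{13,\frac{64b}{j-1}\Big\}\le C\,\frac bd\min\Big\{1,\frac bj\Big\}.$$
For $\beta\le1$, this is at most $Cb^{1+\beta}d^{-1}j^{-\beta}$. For $\beta\ge1$, it is at most $Cb^2d^{\beta-2}j^{-\beta}$, since $j\le d$. In either case it is at most $\lambda_j$ for small $c$. Thus $\mathcal L_2\in\mathcal S_{\rm cvx}(\lambda)$, and the format fails on it. ∎

*Proof of the lower bound in Theorem 3.* Suppose $b\le c\min\{\sqrt{\tau d},\sqrt d/(R\sqrt{\log d})\}$. The matrix in Part 2 is then valid at radius $R$. Its norm is at most $142\le\ell$, and its trace is at most $116+Cb^2/d\le\tau$. So the format fails on $\mathcal L_2\in\mathcal T(\tau,R)$.

It remains to show $b\ge c\tau$. Let $P$ be an orthogonal projection of rank $k=\lfloor\tau\rfloor$, and suppose $b<k/8$. The union bound used for (2) gives a unit vector $v$ in the range of $P$ whose squared cosine with every nonzero projected checkpoint is below $1/2$. The loss $\frac12|P\theta-\sqrt2v|^2$ belongs to $\mathcal T(\tau,R)$ and exceeds $1/2$ at every checkpoint. ∎

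### A.3 Proofs of the sparse upper bounds

The PL inequality implies $\mathcal L(\theta)\ge\frac12\operatorname{dist}(\theta,\arg\min\mathcal L)^2$ [14]. Fix a minimizer $\theta^*$ with $|\theta^*|\le\sqrt2$.

Smoothness gives $|\nabla\mathcal L|^2\le2\ell\mathcal L$, so $\sqrt{\mathcal L}$ is $\sqrt{\ell/2}$-Lipschitz. Consequently,
$$\mathcal L(x)\le\tfrac14\ \text{ and }\ |u|\le\frac1{4\sqrt\ell}\quad\Longrightarrow\quad\mathcal L(x+u)\le\tfrac12.\tag{6}$$
Suppose $x$ has at most $n$ nonzero entries, $\|x\|_1\le3\sqrt d$, and $\mathcal L(x)\le1/4$. By (6), its support and rounded entries form a valid checkpoint of $O(n\log(\ell d))$ bits.

*Proof of the upper bound in Theorem 1.* Set $m=m_*+1$, $\alpha=1/(12\sqrt d)$, and $a=\alpha d/m$. Define
$$P(x)=\alpha\sum_{i=1}^d\int_0^{|x_i|}\max\{2-t/a,1\}\,dt.$$
Then $\alpha\|x\|_1\le P(x)\le2\alpha\|x\|_1$, so $\mathcal L+P$ has a minimizer $x$. Comparison with $\theta^*$ gives
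$$\mathcal L(x)+P(x)\le2\alpha\sqrt{2d}\le\tfrac14.$$
Thus $\mathcal L(x)\le1/4$ and $\|x\|_1\le3\sqrt d$. At most $3\sqrt d/a=36m$ coordinates have $|x_i|\ge a$.

Let $S=\{i:0<|x_i|<a\}$. For small $u$ supported on $S$,
$$P(x+u)+P(x-u)-2P(x)=-\frac\alpha a|u|^2=-\frac md|u|^2.$$
The same second difference of $\mathcal L$ is at most $u^\top H(x)u+o(|u|^2)$. Minimality forces $u^\top H(x)u\ge(m/d)|u|^2$ for all $u$ supported on $S$. If $S$ had at least $m$ elements, the Courant–Fischer theorem would give $\lambda_m\ge m/d$, contradicting the definition of $m_*$. So $x$ has at most $37m\le74m_*$ nonzero entries. ∎

*Proof of the upper bound in Theorem 3.* We have $\mathcal T(\tau,R)\subseteq\mathcal S(\lambda)$ for $\lambda_j=\min\{\ell,\tau/j\}$, and this spectrum has $m_*\le\sqrt{\tau d}$. Since $\ell\le d$, Theorem 1 gives $O(\sqrt{\tau d}\log d)$ bits.

Now let $R>0$ and $T=\lceil8\tau+3\sqrt d/R\rceil$. We may assume $\theta^*\ne0$. Let $X$ equal $\theta_i^*e_i/p_i$ with probability
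$$p_i=\frac12\Big(\frac{(\theta_i^*)^2}{|\theta^*|^2}+\frac1d\Big).$$
Then $\mathbb EX=\theta^*$, $\mathbb E XX^\top\preceq4I$, and $|X|\le\sqrt{2d}$. With independent copies of $X$, set
$$x_0=\theta^*,\qquad x_t=x_{t-1}+(X_t-\theta^*)/T.$$
Each increment has conditional mean zero, covariance at most $4I/T^2$, and length at most $3\sqrt d/T\le R$. Integrating the Hessian bound along the increment gives
$$\mathbb E[\mathcal L(x_t)\mid x_{t-1}]\le\mathcal L(x_{t-1})+2\tau/T^2.$$
Hence some outcome has $\mathcal L(x_T)\le2\tau/T\le1/4$. The point $x_T=\frac1T\sum_tX_t$ has at most $T$ nonzero entries and $\|x_T\|_1\le\sqrt{2d}$. It costs $O(T\log d)$ bits. ∎

### A.4 Proofs for convex losses

For a convex body $D$, let $\operatorname{vrad}(D)$ be the radius of the Euclidean ball with the same dimension and volume. Write $D^\circ$ for the polar body and $P_F$ for orthogonal projection onto $F$. We use the following published results.

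- **(F1) Blaschke–Santaló [15].** If $D$ has centroid zero, then $\operatorname{vrad}(D)\operatorname{vrad}(D^\circ)\le1$.
- **(F2) Rogers–Shephard [15].** Every convex body satisfies $\operatorname{vrad}(D-D)\le4\operatorname{vrad}(D)$.
- **(F3) The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [15].** For every norm on $\mathbb R^k$, with dual norm $\|\cdot\|_*$, some positive definite $A$ satisfies $\mathbb E\|AZ\|\cdot\mathbb E\|A^{-1}Z\|_*\le Ck\log(k+1)$.
- **(F4) [16].** Independent positive semidefinite $d\times d$ matrices $M_j$ satisfy
$$\mathbb E\Big\|\sum_jM_j\Big\|_{\rm op}\le C\Big\|\sum_j\mathbb EM_j\Big\|_{\rm op}+C\log d\cdot\mathbb E\max_j\|M_j\|_{\rm op}.$$
- **(F5) [17].** A vector of $d$ uniform, $k$-wise independent signs can be generated from $O(k\log d)$ bits.

We also use that the expected value of any norm of a centered Gaussian vector is monotone in its covariance, by Jensen's inequality.

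Fix $\mathcal L\in\mathcal S_{\rm cvx}(\lambda)$ with $\lambda_d>0$, and define
$$f(x)=\mathcal L(\theta^*+x)+\tfrac12\lambda_d|x|^2,\qquad U=\{f\le\tfrac14\},\qquad V=U\cap(-U).$$
The function $f$ is nonnegative and strongly convex, $f(0)=0$, and its $j$-th Hessian eigenvalue is at most $2\lambda_j$. Let $\|\cdot\|_V$ be the norm with unit ball $V$.

**Lemma 2 (Volumes).** Every $m$-dimensional subspace $F$ satisfies $\operatorname{vrad}(P_FV^\circ)\le23\sqrt{\Lambda_m}$.

*Proof.* Let $D=P_FU^\circ$, which is the polar of $U\cap F$ within $F$. Let $o$ be its centroid. For $z\in D$, put $q=(o+z)/8\in D/4$, and let $x$ minimize $f-\langle q,\cdot\rangle$ on $F$. Then $\nabla(f|_F)(x)=q$, and comparison with the origin gives $0\le f(x)\le\langle q,x\rangle$.

We claim that $x\in U$. Otherwise $f(sx)=1/4$ for some $s\in(0,1)$, and strict convexity gives the contradiction
$$\tfrac14<sf(x)\le\langle q,sx\rangle\le\tfrac14.$$
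Thus $\langle z',x\rangle\le1$ for all $z'\in D$. Since $\langle o+z,x\rangle\ge0$, we also have $\langle o,x\rangle\ge-1$. Hence $x\in2(D-o)^\circ$.

We have shown that the image of $2(D-o)^\circ$ under $\nabla(f|_F)$ contains $(o+D)/8$. This map is Lipschitz. By convexity and eigenvalue interlacing, its Jacobian determinant lies in $[0,(2\Lambda_m)^m]$ almost everywhere. The area formula and (F1) give
$$\tfrac18\operatorname{vrad}(D)\le4\Lambda_m\operatorname{vrad}((D-o)^\circ)\le\frac{4\Lambda_m}{\operatorname{vrad}(D)}.$$
Finally, $P_FV^\circ=\operatorname{conv}(D\cup-D)\subseteq D-D$. By (F2), its volume radius is at most $4\sqrt{32\Lambda_m}$. ∎

**Lemma 3 (Decomposition).** There are an orthogonal decomposition $\mathbb R^d=\bigoplus_iE_i$ into $O(\log d)$ subspaces and integers $m_i$ with $\dim E_i\le m_i\le d$ such that
$$\mathbb E\|P_{E_i}Z\|_V\le C\sqrt{m_i\Lambda_{m_i}}\,\log d.$$

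*Proof.* Start with $E=\mathbb R^d$, and suppose the current subspace $E$ has dimension $k\ge2$. Apply (F3) to $\|\cdot\|_V$ on $E$, whose dual unit ball is $P_EV^\circ$. Let $F$ be spanned by eigenvectors for the $m=\lceil k/2\rceil$ smallest eigenvalues of $A$, and let $t$ be the largest of these eigenvalues.

The body $G=\{z\in F:\|A^{-1}z\|_*\le1\}$ lies in $A(P_FV^\circ)$. Lemma 2 therefore gives $\operatorname{vrad}(G)\le23t\sqrt{\Lambda_m}$. For $\omega$ uniform on the unit sphere of $F$, polar coordinates and Jensen's inequality give
$$\operatorname{vrad}(G)=\big(\mathbb E\|A^{-1}\omega\|_*^{-m}\big)^{1/m}\ge\frac1{\mathbb E\|A^{-1}\omega\|_*}\ge\frac{c\sqrt m}{\mathbb E\|A^{-1}Z\|_*}.$$
Combining these bounds with (F3) yields $\mathbb E\|AZ\|_V\le Ct\sqrt{m\Lambda_m}\log d$.

Let $E'$ be the orthogonal complement of $F$ in $E$. Then $\dim E'\le m$ and $A^2\succeq t^2P_{E'}$, so $E'$ satisfies the claimed bound. Keep $E'$ and repeat inside $F$. After $O(\log d)$ rounds a single line remains, and Lemma 2 with $m=1$ gives its bound directly. ∎

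*Proof of Proposition 2.* Let $n=\lceil C_1W\log^4d\rceil$ for a large absolute constant $C_1$. If $n>d$, Theorem 1 already gives the claim, so assume $n\le d$.

Let $p=\lceil\log d\rceil$. Draw independent vectors $z_1,\dots,z_n$, each consisting of $4p$-wise independent uniform signs. By (F5), each needs a seed of $O(\log^2d)$ bits. Define
$$X=\frac1n\sum_{j=1}^n\langle z_j,\theta^*\rangle z_j,$$
so that $\mathbb EX=\theta^*$.

Fix a subspace $E_i$ from Lemma 3, and put $Y_j=\langle z_j,\theta^*\rangle P_{E_i}z_j$. The fourth-moment bound for signs gives $\|\mathbb EY_jY_j^\top\|_{\rm op}\le3|\theta^*|^2\le6$.

Khintchine's inequality at order $4p$ uses only $4p$-wise independence. It gives $\|\langle z_j,u\rangle^2\|_{L^{2p}}\le4p|u|^2$ for every $u$. Summing over an orthonormal basis of $E_i$ and applying Hölder's inequality yields $\big\||Y_j|^2\big\|_{L^p}\le32p^2m_i$. Since $n^{1/p}\le e$, we obtain $\mathbb E\max_j|Y_j|^2\le Cp^2m_i$. By (F4),
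$$\mathbb E\Big\|\sum_jY_jY_j^\top\Big\|_{\rm op}\le C(n+m_i\log^3d).$$

Let $\xi_j$ be independent standard Gaussians. Given the $Y_j$, the sum $\sum_j\xi_jY_j$ is Gaussian in $E_i$ with covariance $\sum_jY_jY_j^\top$. Gaussian symmetrization and monotonicity in the covariance give
$$\mathbb E\|P_{E_i}(X-\theta^*)\|_V\le\frac Cn\,\mathbb E\Big\|\sum_j\xi_jY_j\Big\|_V\le\frac Cn\sqrt{n+m_i\log^3d}\;\mathbb E\|P_{E_i}Z\|_V.$$
Applying Lemma 3 and summing over $i$,
$$\mathbb E\|X-\theta^*\|_V\le C\Big(\sqrt{\frac Wn}\,\log^2d+\frac Wn\log^{7/2}d\Big)\le1$$
for large enough $C_1$. Some choice of seeds therefore has $X-\theta^*\in U$, and so $\mathcal L(X)\le1/4$.

Store these seeds and the coefficients $\langle z_j,\theta^*\rangle/n$, rounded to within $1/(4n\sqrt{\ell d})$. The decoder forms the corresponding linear combination, which needs no knowledge of $\mathcal L$ or the subspaces $E_i$. By (6), the result has loss at most $1/2$. The checkpoint takes $O(n\log^2(\ell d))$ bits. ∎

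*Proof of the upper bound in Theorem 2.* For $\beta\le1$, apply Theorem 1 with $m_*\le(\ell d)^{1/(1+\beta)}$. For $\beta\ge1$, we have $\Lambda_m=\ell(m!)^{-\beta/m}\le\ell(e/m)^\beta$. Hence $W\le C_{\ell,\beta}\max\{1,d^{1-\beta/2}\}$, and Proposition 2 completes the proof. ∎
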